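# Online Job Scheduling under Precedence Constraints by Exchanging Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of repeatedly scheduling $n$ jobs on one machine under fixed precedence constraints, when the processing times of a trial are revealed only after its schedule is chosen. Fujita, Hatano, Kijima and Takimoto proved that a $(2-2/(n+1))$-regret of $O(n^2\sqrt T)$ over $T$ trials is achievable in time $O(n^4)$ per trial. We give a short, self-contained proof of their theorem that uses no convex relaxation, projection or rounding. Each job holds a counter of processing time, the jobs run in the order of their counters, and a blocked job exchanges its counter with a predecessor. The proof also gives stronger bounds: the regret is at most $n(n-1)/2$ for every $T$, which is optimal up to a constant factor, and a trial takes time $O(n^2)$.

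## 1 Introduction

Ordering jobs on a single machine so as to minimize the sum of their completion times is a classical problem of scheduling theory. When some jobs must precede others, the problem is denoted by $1|prec|\sum_j C_j$ and is NP-hard [10, 11]. Fujita et al. [4] introduced an online version, in which the same jobs are scheduled day after day without knowledge of that day's processing times.

We follow their formulation. Let $[n]=\{1,\dots,n\}$ be the set of jobs, and let $S_n$ be the set of vectors whose entries are a permutation of $[n]$. A schedule $\boldsymbol\sigma\in S_n$ runs the jobs in decreasing order of $\sigma_i$. The processing time $\ell_i$ of job $i$ then contributes to exactly $\sigma_i$ completion times, so the sum of the completion times is $\boldsymbol\sigma\cdot\boldsymbol\ell$. The precedence constraints form an acyclic relation $\mathcal A\subset[n]\times[n]$, where $(i,j)\in\mathcal A$ means that $i$ must run before $j$. Let
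$$\mathrm{Precons}(\mathcal A)=\{\boldsymbol p\in\mathbb R^n_+\mid p_i\ge p_j\text{ for all }(i,j)\in\mathcal A\}.$$
We call the schedules in $S_n\cap\mathrm{Precons}(\mathcal A)$ *feasible*.

In trial $t=1,\dots,T$, the player chooses a feasible schedule $\boldsymbol\sigma_t$, the adversary reveals $\boldsymbol\ell_t\in[0,1]^n$, and the player pays $\boldsymbol\sigma_t\cdot\boldsymbol\ell_t$. Performance is measured by
$$\alpha\text{-Regret}=\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t-\alpha\min_{\boldsymbol\sigma\in S_n\cap\mathrm{Precons}(\mathcal A)}\sum_{t=1}^T\boldsymbol\sigma\cdot\boldsymbol\ell_t .$$
In running times, an arithmetic operation or a comparison counts as one step.

The main theorem of Fujita et al. [4, Theorem 2] gives a deterministic algorithm whose $(2-2/(n+1))$-regret is $O(n^2\sqrt T)$ and whose running time is $O(n^4)$ per trial. In this paper, we prove that theorem by an elementary counting argument for a different deterministic algorithm. The argument yields regret at most $n(n-1)/2$ and running time $O(n^2)$. In particular, the bound $O(n^2\sqrt T)$ is not tight, which answers a question in [4, Section 5]. The algorithm has no learning rate and does not need to know $T$.

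## 2 Related Research

Without precedence constraints, online prediction of permutation vectors was studied by Yasutake et al. [16], Suehiro et al. [14] and Ailon [1]. There are also general methods for converting offline approximation algorithms into online algorithms [6, 9].

The closest work is that of Fujita et al. [4]. Their proof has four components:

- the analysis of online gradient descent [17];
- an isotonic regression algorithm, which projects onto $\mathrm{Precons}(\mathcal A)$;
- the algorithm of [14] for projecting onto the permutahedron, with lemmas showing that this projection preserves the constraints;
- a rounding lemma based on the inequalities that describe the permutahedron.

The same authors later developed the method into a general framework of multiple projections [5], and $O(n^2\sqrt T)$ is still the bound quoted for the problem in recent work [3]. Our proof uses none of the four components.

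Our counting argument comes from two older sources. If $\mathcal A=\emptyset$ and each loss vector is a standard unit vector, the problem is self-organizing list search and our algorithm is the frequency count rule. Bentley and McGeoch [2] showed, by treating each pair of items separately, that this rule costs at most twice as much as the best static list. Lemma 2 adapts their argument to losses in $[0,1]^n$. The calculation that turns the pairwise bounds into the factor $2-2/(n+1)$ is the one used for Round Robin by Motwani, Phillips and Torng [12].

Letting a blocked job promote a predecessor is also a known idea. Pacut et al. [13] move a requested item and a chain of its dependencies forward, for list access with one requested item per step. Jäger and Warode [8] pass the weight of a blocked job to an available predecessor, and obtain a simple 2-approximation for a single scheduling instance. Our way of moving a small counter along a chain resembles insertion into a heap [15].

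What we add is the observation that *exchanging* counters reduces the constrained problem to the unconstrained one. An exchange alters the value of no counter, so the pairwise argument applies to counters in place of jobs. At the same time, it cannot increase the cost of any feasible schedule, evaluated on the counter values. No result cited in this section is needed in the proofs below.

## 3 Online Scheduling Algorithm with Counters

In this section, we describe the algorithm CountExchange and bound both its loss and the loss of any fixed schedule.

### 3.1 Main Structure

There are $n$ counters, and at every moment each job holds exactly one of them. We write $y_i$ for the value of the counter currently held by job $i$. In a *legal exchange*, two jobs $i,j$ with
$$(i,j)\in\mathcal A\quad\text{and}\quad y_i\ge y_j$$
trade their counters. The smaller counter thus passes to the job that must run first. CountExchange is given as Algorithm 1. In Section 4 we show that step 2(a) can always be carried out, in time $O(n^2)$.

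---

**Algorithm 1** CountExchange

1. Give each job a counter of value $0$.
2. For $t=1,\dots,T$:
   - (a) Run **Exchange**, which makes some legal exchanges and outputs a feasible schedule $\boldsymbol\sigma_t$ that runs the jobs in nondecreasing order of the resulting values $y_i$.
   - (b) Play $\boldsymbol\sigma_t$ and receive $\boldsymbol\ell_t$.
   - (c) For each job $i$, add $\ell_{t,i}$ to the counter that $i$ now holds.

---

For example, let $\mathcal A=\{(1,3)\}$ and $\boldsymbol y=(5,3,1)$. Job 3 has the smallest counter but must wait for job 1. After these two jobs trade counters, $\boldsymbol y=(1,3,5)$, and the jobs run in the order $1,2,3$.

### 3.2 Bounds on the Cumulative Losses

Let $c_a$ be the value of counter $a$ at the end of trial $T$, and put
$$V=\sum_a c_a,\qquad M=\sum_{\{a,b\}}\min(c_a,c_b),$$
where the second sum is over the $\binom n2$ unordered pairs of distinct counters.

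In a schedule $\boldsymbol\sigma\in S_n$, exactly $\sigma_i-1$ jobs run after job $i$. Hence, for every $\boldsymbol x\in\mathbb R^n$,
$$\boldsymbol\sigma\cdot\boldsymbol x=\sum_{i}x_i+\sum_{(i,j):\ \sigma_i>\sigma_j}x_i. \tag{1}$$
That is, each job is charged once for itself, and each pair of jobs is charged for its earlier member.

**Lemma 1** *For every feasible schedule $\boldsymbol\sigma$,*
$$\sum_{t=1}^T\boldsymbol\sigma\cdot\boldsymbol\ell_t\ \ge\ V+M .$$

*Proof.* We follow the quantity $\boldsymbol\sigma\cdot\boldsymbol y$, which starts at $0$. Step 2(c) of trial $t$ increases it by $\boldsymbol\sigma\cdot\boldsymbol\ell_t$. A legal exchange along $(i,j)\in\mathcal A$ changes it by
$$-(\sigma_i-\sigma_j)(y_i-y_j)\le0 .$$
So at the end, $\boldsymbol\sigma\cdot\boldsymbol y\le\sum_t\boldsymbol\sigma\cdot\boldsymbol\ell_t$. At that time the entries of $\boldsymbol y$ are the numbers $c_a$ in some order. In (1) with $\boldsymbol x=\boldsymbol y$, each pair $\{i,j\}$ contributes at least $\min(y_i,y_j)$, so $\boldsymbol\sigma\cdot\boldsymbol y\ge V+M$. ∎

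**Lemma 2 (Cf. Bentley and McGeoch [2])** *The schedules played by CountExchange satisfy*
$$\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t\ \le\ V+2M+\binom n2 .$$

*Proof.* Say that counter $a$ is *ahead of* counter $b$ in trial $t$ if, after step 2(a), the holder of $a$ runs before the holder of $b$ in $\boldsymbol\sigma_t$. Let $D(a,b)$ be the total amount added to $a$ in the trials in which it is ahead of $b$. Applying (1) to $\boldsymbol\sigma_t\cdot\boldsymbol\ell_t$ and summing over $t$ gives
$$\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t=V+\sum_{\{a,b\}}\bigl(D(a,b)+D(b,a)\bigr). \tag{2}$$

Fix a pair of counters, named so that $c_a\le c_b$. All increments are nonnegative, so $D(a,b)\le c_a$.

We claim that $D(b,a)\le c_a+1$. This is clear if $b$ is never ahead of $a$. Otherwise, consider the last trial in which it is. Just before step 2(c) of that trial, the value of $b$ is at most the value of $a$, which is at most $c_a$. Just after that step, the value of $b$ is therefore at most $c_a+1$. This value includes every increment counted in $D(b,a)$, which proves the claim.

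Each pair thus contributes at most $2\min(c_a,c_b)+1$ to (2). ∎

## 4 Efficient Implementation of the Exchanges

In this section, we implement step 2(a) and then derive the main theorem.

### 4.1 Exchange

Before the first trial, we renumber the jobs in a topological order, so that $(i,j)\in\mathcal A$ implies $i<j$, and we store $\mathcal A$ as an adjacency matrix. This takes time $O(n^2)$.

The procedure Exchange, given as Algorithm 2, is a selection sort. It takes the smallest remaining counter and passes it from job to predecessor until it reaches a job that is ready to run.

---

**Algorithm 2** Exchange

1. Let $U=[n]$ be the set of unscheduled jobs.
2. For $k=n,n-1,\dots,1$:
   - (a) Choose $j\in U$ with the smallest $y_j$, breaking ties by index.
   - (b) For $i=n,n-1,\dots,1$: if $i\in U$ and $(i,j)\in\mathcal A$, then exchange the counters of $i$ and $j$, and set $j\leftarrow i$.
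   - (c) Set $\sigma_j=k$ and remove $j$ from $U$.
3. Output $\boldsymbol\sigma$. The counters stay with their new holders.

---

**Lemma 3** *Exchange runs in time $O(n^2)$ and makes only legal exchanges. Its output is a feasible schedule that runs the jobs in nondecreasing order of the resulting values $y_i$.*

*Proof.* There are $n$ iterations, and each takes time $O(n)$.

Throughout step 2(b), the current job $j$ holds the counter chosen in step 2(a), which is a smallest one among those held in $U$. So every exchange is legal, and the job removed in step 2(c) leaves with a smallest remaining counter. Removed jobs take part in no further exchange. Hence the jobs are scheduled in nondecreasing order of their resulting values.

For feasibility, let $j^*$ be the job removed in some iteration, and suppose that $(i,j^*)\in\mathcal A$ for some $i$ still in $U$. Then $i<j^*$. The variable $j$ received the value $j^*$ either in step 2(a) or when the scan was at index $j^*$, and it kept that value afterwards. So $j=j^*$ when the scan reached $i$, and the scan then set $j\leftarrow i$, a contradiction. Thus each job is scheduled after all of its predecessors. ∎

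### 4.2 Main Result

**Theorem 1** *For every acyclic $\mathcal A$, CountExchange is a deterministic online algorithm that plays feasible schedules, and for every $T\ge1$ and all $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^n$,*

1. *its $(2-2/(n+1))$-regret is at most $n(n-1)/2$, and*
2. *it takes time $O(n^2)$ in each trial.*

*In particular, it meets the bounds $O(n^2\sqrt T)$ and $O(n^4)$ of [4, Theorem 2].*

*Proof.* Feasibility and the running time follow from Lemma 3. Since $\min(c_a,c_b)\le(c_a+c_b)/2$ and each counter belongs to $n-1$ pairs, we have $M\le(n-1)V/2$. Equivalently, $V\ge\frac{2}{n+1}(V+M)$. Therefore, by Lemma 2 and then Lemma 1, every feasible $\boldsymbol\sigma$ satisfies
$$\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t-\binom n2\ \le\ 2(V+M)-V\ \le\ \Bigl(2-\frac2{n+1}\Bigr)(V+M)\ \le\ \Bigl(2-\frac2{n+1}\Bigr)\sum_{t=1}^T\boldsymbol\sigma\cdot\boldsymbol\ell_t .\qquad∎$$

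The same bound holds against every fractional comparator $\boldsymbol p\in P_n\cap\mathrm{Precons}(\mathcal A)$, where the permutahedron $P_n$ is the convex hull of $S_n$. Indeed, the first half of the proof of Lemma 1 needs only $p_i\ge p_j$ for $(i,j)\in\mathcal A$. The second half shows $\boldsymbol\sigma\cdot\boldsymbol y\ge V+M$ for all $\boldsymbol\sigma\in S_n$, and this inequality passes to convex combinations.

## 5 Lower Bound

In this section, which is not needed for Theorem 1, we show that its factor is optimal for deterministic algorithms and that its additive term has the optimal order. The first part is the averaging argument of Karp and Raghavan for list update (see [7]).

**Theorem 2** *Let $\mathcal A=\emptyset$ and $T\ge1$.*

1. *If $1\le\alpha<2-2/(n+1)$, then every deterministic algorithm has worst-case $\alpha$-regret at least $\bigl(n-\alpha(n+1)/2\bigr)T$, which grows linearly in $T$.*
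2. *If $1\le\alpha\le2$, then every algorithm, even a randomized one, has worst-case expected $\alpha$-regret at least $n^2/16-O(n)$.*

*Proof.* For the first part, in each trial the adversary gives processing time $1$ to the job that the algorithm runs first and $0$ to the others. The algorithm pays $nT$. A uniformly random fixed schedule pays $(n+1)T/2$ in expectation, so the best one pays no more than that.

For the second part, let $k=\lfloor n/4\rfloor$. In the first trial, the adversary gives processing time $1$ to the $k$ jobs with the largest values of $E[\sigma_{1,i}]$. All other processing times, in this and later trials, are $0$. The $n$ values $E[\sigma_{1,i}]$ have average $(n+1)/2$, so the expected loss is at least $k(n+1)/2$. Running these $k$ jobs last costs $k(k+1)/2$. The expected $\alpha$-regret is therefore at least
$$\frac{k(n+1)}2-k(k+1)=\frac{n^2}{16}-O(n).\qquad∎$$

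Thus the optimal $(2-2/(n+1))$-regret, in the worst case over constraints and losses, is $\Theta(n^2)$ for every $T$. This is consistent with the lower bound $\Omega(n^2\sqrt T)$ of [4, Theorem 3], which concerns the $1$-regret.

## 6 Conclusion

We proved the main theorem of Fujita et al. from an exchange inequality, a count over pairs of counters, and a selection sort. The same proof removes the dependence of the regret on $T$ and lowers the time per trial from $O(n^4)$ to $O(n^2)$.

The argument treats the counters as interchangeable, which relies on all jobs having the same weight. It would be interesting to find an equally short argument for weighted completion times, the extension proposed in [4].
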